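# On the average cost of high accuracy for convex problems with randomly shifted data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equation $F(z)=q$, where $F:\mathbf R^n\to\mathbf R^n$ is a firmly nonexpansive map known only through its values. Smooth convex minimization has this form, and so do the optimality conditions of conic programs over any closed convex cone. The map is arbitrary, $q$ is uniform in a ball of radius $\sigma\le 1/2$, and every such $q$ is assumed to have a solution in the unit ball. We prove that the optimal expected number of evaluations with which a randomized algorithm reaches residual $\varepsilon$ is
$$(2+o(1))\,\frac{|\ln\varepsilon|}{\ln|\ln\varepsilon|}\qquad(\varepsilon\to0),$$
for every fixed $n$ and $\sigma$. With any constant above 2, the upper bound depends on $n$ and $1/\sigma$ only through an additive polynomial. The lower bound holds already for gradients of strongly convex functions. Our main tool is a probabilistic error bound for arbitrary maximal monotone operators, sharp up to an absolute constant. In the same model it gives linear convergence of the gradient and Douglas–Rachford methods, at a polynomial rate with high probability.

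*Keywords:* Convex programming; Monotone operator; Average complexity; Smoothed analysis; Approximate solution

## 1. Introduction

The standard complexity bounds of convex programming charge the same price for every digit of accuracy. Classical interior-point methods take $O(\sqrt n|\ln\varepsilon|)$ iterations on a linear program. Cutting planes find a fixed point of a nonexpansive map, up to residual $\varepsilon$, with $O(n|\ln\varepsilon|)$ evaluations [10], and deterministic methods need order $|\ln\varepsilon|$ even for $n=1$ [21]. Probabilistic analyses of linear programming often remove $\varepsilon$ by rounding to an exact solution [3,22]. Ji and Potra [11] kept it. On a model of Todd [24], they bounded the expected number of predictor–corrector iterations by
$$O(\min\{n^{1.5},m\sqrt n\ln n\})+\log_2|\ln\varepsilon|,$$
for $n$ variables and $m$ equations. Here the cost of accuracy is sublogarithmic, and it is no longer multiplied by a function of the dimension.

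Their proof rests on the optimal basis. Yet the cost of accuracy matters most for nonlinear problems, where there is no basis and no exact rounding. It is natural to ask what remains of their bound when convexity is the only structure.

The quantitative results known to us use more structure. Novak et al. [17] showed that the average cost of finding a zero of a smooth random function of one variable is of order $\ln|\ln\varepsilon|$. Local bounds of this order hold in semidefinite programming under regularity hypotheses; see [16] and its references. Polynomial probabilistic bounds for first-order and fixed point iterations are known for random linear programs [25], matrix games [2], and games on graphs [13]. Cortild and Cartis [5] treat general convex functions, but add a random quadratic term that makes them strongly convex. For an arbitrary maximal monotone operator, Mignot's theorem [15] gives differentiability almost everywhere, which leads to generic linear convergence of the proximal point method [18]. It gives no bound on the rate or on its onset.

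We answer the question in the black-box setting. An adversary chooses a firmly nonexpansive map $F$, and only the right-hand side of $F(z)=q$ is random. It is uniform in a ball of radius $\sigma\le1/2$, all of whose points have solutions in the unit ball. For each $\delta>0$ we show that
$$(n/\sigma)^{c(\delta)}+(2+\delta)\frac{|\ln\varepsilon|}{\ln|\ln\varepsilon|}$$
evaluations suffice on average, and that no algorithm can replace 2 by a smaller constant (Theorem 4.1). Thus the separation of dimension from accuracy found in [11] holds throughout this class, and the cost per digit tends to zero. The double logarithm does not survive.

We also show that the constant in the error bound of any maximal monotone operator, on a ball of radius $R$, exceeds $t$ with probability $O(nR/(\sigma t))$ (Theorem 3.1). This estimate is sharp, and it yields polynomial bounds for simple iterations (Corollary 4.2).

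The proof of the error bound combines Minty's parametrization and the area formula, as used by Alberti and Ambrosio [1], with the heat semigroup maximal inequality, as used by Stein and Strömberg [23]. The algorithm exploits the principle, due in quantitative form to Dorronsoro [6], that a Lipschitz map is nearly affine at most scales. We need a version that holds under the distribution of the solution, with constants polynomial in $n$. The lower bound uses random increasing functions, a device applied to zero finding by Graf et al. [9].

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $B_r$ for the closed ball of radius $r$ about the origin, and $|Y|$ for the Lebesgue measure of a set $Y$. We put $L=\ln(1/\varepsilon)$ and assume $L\ge3$. All constants in $O(\cdot)$ are absolute.

## 2. The random convex model and a chord algorithm

A map $F:\mathbf R^n\to\mathbf R^n$ is *firmly nonexpansive* if
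$$(F(z)-F(z'))^T(z-z')\ge\|F(z)-F(z')\|^2\quad\text{for all }z,z'. \tag{1}$$
Equivalently, $I-2F$ is nonexpansive. Such a map is 1-Lipschitz and maximal monotone. We call $z$ an *$\varepsilon$-solution* if $\|F(z)-q\|\le\varepsilon$. Two examples show the scope of this problem; see [4] for the background facts.

*Smooth minimization.* If $f$ is convex with a 1-Lipschitz gradient, then $F=\nabla f$ satisfies (1). The solutions are the minimizers of $f(z)-q^Tz$.

*Conic programming.* Let $\mathcal K$ be a closed convex cone with dual cone $\mathcal K^*$, and let $V$ be a subspace. Consider
$$\min\{\hat s^Tx: x\in\hat x+V,\ x\in\mathcal K\},\qquad \min\{\hat x^Ts: s\in\hat s+V^\perp,\ s\in\mathcal K^*\}.$$
Write $\Pi$ for Euclidean projection. Each $z$ determines a complementary pair $x=\Pi_{\mathcal K}z\in\mathcal K$, $s=x-z\in\mathcal K^*$. Put
$$F(z)=\Pi_{V^\perp}x-\Pi_Vs,\qquad q=\Pi_{V^\perp}\hat x-\Pi_V\hat s.$$
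Then $I-2F=(\Pi_V-\Pi_{V^\perp})(2\Pi_{\mathcal K}-I)$ is nonexpansive. The residual $\|F(z)-q\|$ is the distance of $(x,s)$ from the affine constraints. The vector $q$ encodes the right-hand side and the cost.

Suppose that the data range over a ball about $\bar q$, and that each instance has a solution in $B_R$. Replacing $F$ by $(F(Rz)-\bar q)/R$ leads to the following normalized model:
$$\text{(RCP)}\qquad F\text{ satisfies (1)},\quad F(B_1)\supseteq B_\sigma,\quad q\text{ is uniform in }B_\sigma,\quad 0<\sigma\le\tfrac12 .$$

For example, take a linear program with $\hat x=e+g$ and $\hat s=e-g$, where $e$ is the vector of ones and $g$ is uniform in $B_{1/2}$. An optimal pair satisfies $\hat s^Tx+\hat x^Ts=\hat x^T\hat s\le n$, so $\|x-s\|\le2n$. We obtain (RCP) with $\sigma=1/(4n)$ for every constraint matrix. The model of [11] instead has a random matrix and $g=0$.

An algorithm is given $n,\sigma,\varepsilon$ and $q$. It evaluates $F$ at adaptively chosen points, may use random numbers, and must return an $\varepsilon$-solution with probability one. If $K$ is its number of evaluations, we define
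$$\operatorname{comp}(\varepsilon,n,\sigma)=\inf_{\text{algorithms}}\ \sup_F\ E[K].$$
The supremum is over the maps allowed in (RCP), and the expectation is over $q$ and the random numbers.

Our safeguard is the ellipsoid method (cf. [10,21]). The routine $\mathrm{ELL}(z,r,\rho)$ starts from the ball of radius $2r$ about $z$. If the current center $c$ lies outside $B_2$, it makes a central cut with normal $c$. Otherwise it evaluates $F(c)$, returns $c$ if this is a $\rho$-solution, and cuts with normal $F(c)-q$ if it is not.

**Lemma 2.1.** *Let $0<\rho\le\min\{r,1\}$, and suppose that a solution $z^*\in B_1$ satisfies $\|z-z^*\|\le r$. Then $\mathrm{ELL}(z,r,\rho)$ returns a $\rho$-solution in $B_2$ within $1+2n(n+1)\ln(2r/\rho)$ steps.*

**Proof.** The ball of radius $\rho$ about $z^*$ lies in $B_2$ and in the initial ball. Let $y$ be one of its points, and suppose that $v=F(c)-q$ has norm greater than $\rho$. By (1), $v^T(y-c)\le\rho\|v\|-\|v\|^2<0$. Hence no cut removes any part of this ball. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$, and comparing volumes gives the bound. □

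In particular, $\mathrm{ELL}(0,1,\varepsilon)$ always succeeds with $O(n^2L)$ evaluations. For high accuracy we use the parameters
$$\theta=\Big\lceil \frac{20n^3\ln^2L}{\sigma}\Big\rceil,\qquad \lambda=\Big\lfloor \frac{\sqrt L}{\theta^{14}}\Big\rfloor,\qquad b=\lambda^\theta,\qquad m=\Big\lceil \frac{L}{\ln b}\Big\rceil, \tag{2}$$
under the assumption $L\ge\theta^{60}$. Since $\ln\lambda\le\ln L\le\theta$, we then have
$$\lambda\ge\theta\ge40n,\qquad m\ge L/\theta^2\ge\theta,\qquad \lambda\theta^{13}\le\sqrt m. \tag{3}$$

The *chord algorithm* starts from $z^0=0$, which is a 1-solution, and runs phases $j=0,\dots,m-1$. Phase $j$ receives a $b^{-j}$-solution $z^j\in B_2$. Put $d_i=\theta b^{-j}\lambda^{-i}$ and $x_0=z^j$. For $i=0,\dots,\theta$, draw a fresh $\xi_i$ uniformly from $[-1,1]^n$ and set
$$u_i=x_i+\theta^3d_i\xi_i,\qquad x_{i+1}=u_i-\hat A^{-1}(F(u_i)-q). \tag{4}$$
As in Shamanskii's method [20], one matrix serves for the whole phase. Its columns are
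$$\hat Ae_l=\frac{F(u_0+d_0e_l)-F(u_0)}{d_0},\qquad l=1,\dots,n, \tag{5}$$
where $e_l$ is the $l$th unit vector.

If $\hat A$ is nonsingular and $x_{\theta+1}$ is a $b^{-j-1}$-solution in $B_2$, we take $z^{j+1}=x_{\theta+1}$. Otherwise the phase *fails*, and we compute $z^{j+1}$ by $\mathrm{ELL}(z^j,\theta b^{-j},b^{-j-1})$. If this call exceeds the step bound of Lemma 2.1, we abandon the phases and run $\mathrm{ELL}(0,1,\varepsilon)$.

Since $b^{-m}\le\varepsilon$, the output is always an $\varepsilon$-solution. Apart from calls to ELL, a phase uses at most $\theta+n+2$ evaluations.

## 3. Technical results

We use three classical facts.

(a) Let $M$ be maximal monotone on $\mathbf R^n$ and $\tau>0$. Every $y$ has a unique representation $y=p+z/\tau$ with $p\in M(z)$, and $y\mapsto p$ is 1-Lipschitz. The sets $M^{-1}(p)$ are convex, and they are nonempty if $M$ has bounded domain. Adding the normal cone operator of a closed ball whose interior meets the domain of $M$ preserves maximality [4].

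(b) If $S:\mathbf R^n\to\mathbf R^n$ is Lipschitz and $\phi\ge0$ is Borel, then
$$\int\phi(S(x))\,|\det DS(x)|\,dx=\int\phi(p)\,\#S^{-1}(p)\,dp.$$
A 1-Lipschitz map does not increase Lebesgue measure [7].

(c) Let $\varphi_s$ be the density of $N(0,s^2I)$. For integrable $g\ge0$ and $c>0$, Hopf's maximal inequality (see [23]) gives
$$\Big|\Big\{y:\ \sup_{U>0}\frac1U\int_0^U(\varphi_{\sqrt u}*g)(y)\,du>c\Big\}\Big|\le\frac1c\int g .$$

For a maximal monotone operator $M$, let $\kappa_R(q)$ be the smallest $t\ge0$ such that
$$\|z-z^*\|\le t\|p-q\|\quad\text{whenever } z,z^*\in B_R,\ \ q\in M(z^*),\ \ p\in M(z).$$
We put $\kappa_R(q)=\infty$ if there is no such $t$.

**Theorem 3.1.** *Let $M$ be any maximal monotone operator on $\mathbf R^n$, let $R,\sigma,t>0$, and put $C_0=10^5$. If $q$ is uniform in a ball of radius $\sigma$, then*
$$\Pr[\kappa_R(q)>t]\le C_0\frac{nR}{\sigma t}.$$
*If $q$ is Gaussian with covariance $\sigma^2I$, the same bound holds with $\sqrt n$ in place of $n$.*

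**Proof.** Consider first the uniform case. By subtracting a constant from $M$ we may assume that the ball is $B_\sigma$. Put $\tau=t/2$ and $a=4R/t$. There is nothing to prove unless the domain of $M$ meets $B_R$ and
$$na/\sigma\le1/18000. \tag{6}$$

Add to $M$ the normal cone operator of $B_{2R}$, which changes nothing on $B_R$. Let $S$ be the map $y\mapsto p$ that (a) associates with the sum. It is 1-Lipschitz, its fibers are nonempty and convex, and $\|S(y)-y\|\le a$. By (b), applied to indicators of balls, almost every fiber is finite and hence a single point. Therefore the function $\ell=1-|\det DS|$, which takes values in $[0,1]$, satisfies
$$\int(\phi\circ S)(1-\ell)=\int\phi\qquad\text{for all Borel }\phi\ge0. \tag{7}$$

We regard $\ell$ as the volume lost by $S$, and first show that the total loss is small. Let $\rho=\sigma(1+1/n)$ and $\ell_0=\ell\,1_{B_\rho}$. Since $S^{-1}(B_{\rho-a})\subseteq B_\rho$, (7) gives
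$$\int\ell_0\le|B_\rho|-|B_{\rho-a}|\le\frac{na}{\rho}|B_\rho|\le\frac{3na}{\sigma}|B_\sigma|. \tag{8}$$

Next we show that a violation of the error bound forces a definite local loss. Let $q\in B_\sigma$ satisfy $\kappa_R(q)>t$, and choose $z^*,z,p$ as in the definition, with $\|z-z^*\|>t\|p-q\|$. Put
$$y=q+z^*/\tau,\qquad y'=p+z/\tau,\qquad r=\|y-y'\|.$$
Then $S(y)=q$ and $S(y')=p$. Monotonicity gives $r\ge\|z-z^*\|/\tau>2\|p-q\|$. Also $r\le\|p-q\|+a$, so $0<r\le2a$.

For $r\le s\le2r$ define
$$g(x)=\max\{\varphi_s(x-y),\varphi_s(x-y')\},\qquad \phi(x)=\max\{\varphi_s(x-q),\varphi_s(x-p)\}.$$
As $S$ is 1-Lipschitz, $g\le\phi\circ S$. If $\Phi$ denotes the standard normal distribution function, then $\int g=2\Phi(r/(2s))$ and $\int\phi\le2\Phi(r/(4s))$. Hence, by (7),
$$\int g\ell\ \ge\ \int g-\int\phi\ \ge\ \tfrac14\Phi'(\tfrac12)>0.088 .$$
Moreover $\int g(x)^2/\varphi_s(x-y)\,dx\le1+e^{r^2/s^2}\le1+e$. The Cauchy–Schwarz inequality and $\ell^2\le\ell$ now give
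$$(\varphi_s*\ell)(y)\ge0.088^2/(1+e)>0.002. \tag{9}$$

To replace $\ell$ by $\ell_0$, let $\xi$ be a standard Gaussian vector. From $\|y\|\le\sigma+a$, $s\le4a$ and $na\le\sigma$ we get
$$E\big[(\|y+s\xi\|^2-\sigma^2)_+\big]\le3\sigma a+2s\|y\|+ns^2\le35\sigma a .$$
Since $\rho^2-\sigma^2\ge2\sigma^2/n$, Markov's inequality and (6) show that $y+s\xi\notin B_\rho$ with probability at most $18na/\sigma\le0.001$. Thus $(\varphi_s*\ell_0)(y)>0.001$ for all $s\in[r,2r]$.

Let $Y$ be the set in (c) for the function $\ell_0$ and the level $1/2000$. Taking $U=4r^2$ shows that $y\in Y$, so $q\in S(Y)$. By (b), (c) and (8),
$$\Pr[\kappa_R(q)>t]\le|Y|/|B_\sigma|\le6000\,na/\sigma ,$$
which proves the first assertion.

Finally, $N(\bar q,\sigma^2I)$ is a mixture of uniform distributions on balls about $\bar q$ of radius $\sigma\chi$, where $\chi^2$ is chi-square with $n+2$ degrees of freedom. The second assertion follows from $E[\chi^{-1}]\le E[\chi^{-2}]^{1/2}=n^{-1/2}$. □

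The bound for balls is sharp within (RCP). Let $F$ be the gradient of half the squared distance to $[-c,c]^n$, where $c=1/(2\sqrt n)$. Then $z^*=q+c\operatorname{sign}q$. Setting the $i$th coordinate of $z^*$ to zero moves this point by at least $c$ and creates the residual $|q_i|$. Hence $\kappa_1(q)\ge c/\min_i|q_i|$.

For $n\ge2$, write $q/\|q\|=\xi/\|\xi\|$ with $\xi$ standard Gaussian. The first $\lfloor n/2\rfloor$ entries of $\xi$ have norm at least $\sqrt n/2$ with probability bounded away from zero. Independently, one of the other entries has modulus below $1/(4\sigma t)$ with probability of order $\min\{1,n/(\sigma t)\}$. Together these events imply $\kappa_1(q)>t$. For $n=1$ the same lower bound is immediate.

From now on we work in (RCP) and write $\kappa=\kappa_2(q)$ for $M=F$. By Theorem 3.1 the solution $z^*\in B_1$ is almost surely unique, and
$$\|z-z^*\|\le\kappa\|F(z)-q\|\quad(z\in B_2),\qquad \Pr[\kappa>t]\le\frac{2C_0n}{\sigma t}. \tag{10}$$
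For a Borel set $Y$ we have $\Pr[z^*\in Y]\le|F(Y)|/|B_\sigma|\le|Y|/|B_\sigma|$. Since $|B_\sigma|\ge(2\sigma/\sqrt n)^n$, the point $z^*$ has a density $w$ with respect to the uniform distribution on $[-1,1]^n$, and
$$w\le e^\Lambda,\qquad\Lambda=n\ln(\sqrt n/\sigma). \tag{11}$$
This bound is exponentially large, but the next lemma pays only for its logarithm.

Let $\mathcal Q_j$ be the partition of $[-1,1]^n$ into cubes of side $2b^{-j}$. Let $A_j(z)$ be the average of $DF$ over the cube of $\mathcal Q_j$ that contains $z$.

**Lemma 3.2.** *There are numbers $\alpha_j\ge0$ with $\sum_{j\ge0}\alpha_j^2\le15n(\Lambda+1)$ and the following property. Let $0<\eta\le1$ and $r>0$. Let $h$ be a vector function that is constant on each cube of $\mathcal Q_j$ and satisfies $\|h(z)\|_1\le r$ everywhere. Put*
$$\Delta(z)=\|F(z+h(z))-F(z)-A_j(z)h(z)\|.$$
*Then*
$$\Pr\big[\Delta(z^*)>\eta r+12n^{3/2}b^{-j-3}\big]\le\alpha_j/\eta+rb^j .$$

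**Proof.** Let $E_0$ denote expectation under the uniform distribution on $[-1,1]^n$. Under $E_0$ the $A_j$ form a martingale, with $\|A_j\|\le1$ and $\|A_j\|_F^2\le n$. Put $\omega_j=E_0[\|A_{j+3}-A_j\|_F^2\mid\mathcal Q_j]$. Then
$$E_0\big[2n-\|A_{j+3}\|_F^2\mid\mathcal Q_j\big]=2n-\|A_j\|_F^2-\omega_j\le(2n-\|A_j\|_F^2)\,e^{-\omega_j/(2n)} .$$
Restrict the indices to one residue class modulo 3. The inequality says that $(2n-\|A_j\|_F^2)\exp(\sum_{i<j}\omega_i/(2n))$ is a supermartingale, so $E_0\exp(\sum_i\omega_i/(2n))\le2$. By (11) and Jensen's inequality, $E\sum_i\omega_i(z^*)\le2n(\Lambda+\ln2)$. Adding the three classes, we obtain
$$\sum_{j\ge0}E[\omega_j(z^*)]\le6n(\Lambda+1). \tag{12}$$

Let $w_j=E_0[w\mid\mathcal Q_j]$. The entropies $H_j=E_0[w_j\ln w_j]$ are nondecreasing and lie in $[0,\Lambda]$. The relative entropy of $w_{j+3}$ with respect to $w_j$ is $k_j=H_{j+3}-H_j$, so $\sum_jk_j\le3\Lambda$. Together with (12), this shows that the numbers
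$$\alpha_j=\sqrt{E[\omega_j(z^*)]}+\sqrt{k_j/2}$$
satisfy the stated bound on $\sum_j\alpha_j^2$.

Now fix $j$, and let $\delta=2b^{-j-3}$ be the side of the cubes of $\mathcal Q_{j+3}$. For an axis-parallel segment in $[-1,1]^n$,
$$\Big\|F(x+te_l)-F(x)-\int_0^tA_{j+3}(x+ue_l)e_l\,du\Big\|\le4\sqrt n\,\delta. \tag{13}$$
Indeed, suppose that both endpoints lie on grid faces orthogonal to $e_l$. Then the integral telescopes to the difference of the averages of $F$ over these two faces. Each average is within $\sqrt n\delta$ of the value at the corresponding endpoint. In general, moving the endpoints to the nearest such faces changes the expression by at most $2\delta$.

Let $z$ be uniform in a cube $Q\in\mathcal Q_j$. The probability that $z+h\notin Q$ is at most $rb^j$. If $z+h\in Q$, join $z$ to $z+h$ by changing one coordinate at a time. This path stays in $Q$ and has length at most $r$. By (13),
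$$\Delta(z)\le4n^{3/2}\delta+\Xi(z),$$
where $\Xi(z)$ is the integral of $\|A_{j+3}-A_j\|_F$ along the path. Each point of the path is a fixed translate of $z$. Hence the mean of $\Xi(z)1_{\{z+h\in Q\}}$ is at most $r\sqrt{\omega_j(Q)}$.

Apply Markov's inequality and average over $Q$ with the weights $\Pr[z^*\in Q]$. Under the density $w_j$, the event $\Delta>\eta r+4n^{3/2}\delta$ then has probability at most
$$\sqrt{E[\omega_j(z^*)]}/\eta+rb^j .$$
By Pinsker's inequality, passing from $w_j$ to $w_{j+3}$ adds at most $\sqrt{k_j/2}$. Finally, a uniform point $z'$ of the cube of $\mathcal Q_{j+3}$ containing $z^*$ has density $w_{j+3}$, and $|\Delta(z^*)-\Delta(z')|\le2\sqrt n\delta$. The lemma follows. □

**Lemma 3.3.** *For $1\le j<m$,*
$$\Pr[\kappa\le\theta\text{ and phase }j\text{ fails}]\le24\,\theta^{11}\lambda\,\alpha_{j-1}+6/\theta .$$

**Proof.** Put $A=A_{j-1}(z^*)$, $\eta=1/(8\theta^{10}\lambda)$ and $r_i=\theta^4d_i$. Call a point $u$ *$i$-accurate* if
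$$\|F(u)-q-A(u-z^*)\|\le2\eta r_i .$$
For $0\le i\le\theta$ we have $\theta^5b^{-j-1}\le r_i\le\theta^5b^{-j}$. Since $b\ge\lambda\theta^{39}$, it follows that
$$12n^{3/2}b^{-j-2}\le\eta r_i,\qquad r_ib^{j-1}\le\theta^{-2}.$$
Let $h$ be constant on the cubes of $\mathcal Q_{j-1}$, with $\|h\|_1\le r_i$. By Lemma 3.2, the point $z^*+h(z^*)$ is $i$-accurate except with probability $\pi=\alpha_{j-1}/\eta+\theta^{-2}$.

We use this in two ways. First take $h=d_0v$, where $v$ is a unit vector minimizing $\|Av\|$, chosen once for each cube. Second, condition on $\xi_i$ and take $h=\theta^3d_i\xi_i$.

Suppose that $x$ is determined before $\xi_i$ is drawn and that $\|x-z^*\|\le2d_i$. Given $q$ and the past, the laws of $x+\theta^3d_i\xi_i$ and $z^*+\theta^3d_i\xi_i$ have total variation distance at most $\|x-z^*\|_1/(2\theta^3d_i)\le\theta^{-2}$. The set of $i$-accurate points depends only on $q$. Therefore, for any $x$ determined before $\xi_i$,
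$$\Pr\big[\|x-z^*\|\le2d_i\ \text{ and }\ x+\theta^3d_i\xi_i\text{ is not $i$-accurate}\big]\le\pi+\theta^{-2}.$$
This covers the points $u_0,\dots,u_\theta$ and $u_0+d_0e_l$. Including the event for $z^*+d_0v$, we have at most $3\theta$ exceptional events. Their total probability is within the stated bound.

Assume that none of them occurs and that $\kappa\le\theta$. By (10), $\|x_0-z^*\|\le d_0$, so all the points in (5) are $0$-accurate. Each column of $\hat A-A$ then has norm at most $4\eta\theta^4$, and
$$\|\hat A-A\|\le2\eta\theta^5 .$$
Since $d_0\le1$, we may also apply (10) to $z^*+d_0v$, which gives $\|Av\|\ge1/\theta-2\eta\theta^4$. The least singular value of $\hat A$ is therefore at least $1/\theta-4\eta\theta^5\ge1/(2\theta)$.

If $\|x_i-z^*\|\le d_i$, then $u_i$ is $i$-accurate and $\|u_i-z^*\|\le r_i$. From (4),
$$\|x_{i+1}-z^*\|\le2\theta\,\|\hat A(u_i-z^*)-F(u_i)+q\|\le2\theta(2\eta\theta^5+2\eta)r_i\le8\eta\theta^{10}d_i=d_{i+1}.$$
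By induction $\|x_{\theta+1}-z^*\|\le d_{\theta+1}\le b^{-j-1}$. Hence $x_{\theta+1}$ is a $b^{-j-1}$-solution in $B_2$, and the phase succeeds. □

## 4. The average number of evaluations

We count the evaluations of the chord algorithm, still assuming $L\ge\theta^{60}$. The repair of one failed phase costs $O(n^2\theta\ln L)$ evaluations.

If $\kappa\le\theta$, then (10) and Lemma 2.1 show that every repair succeeds. By (2) and (11), $\sum_j\alpha_j^2\le\theta^2$. Count phase 0 as a failure. Lemma 3.3, the Cauchy–Schwarz inequality and (3) bound the expected number of failures on this event by
$$1+24\,\theta^{12}\lambda\sqrt m+6m/\theta\le31m/\theta .$$

If $\kappa>\theta$, there are at most $m$ repairs and one call to $\mathrm{ELL}(0,1,\varepsilon)$. Since $L\le m\theta\ln L$, they cost $O(mn^2\theta\ln L)$ in total. By (10) this case has probability $O(n/(\sigma\theta))$. Consequently
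$$E[K]\le m(\theta+n+2)+O\Big(\frac{mn^3\ln L}{\sigma}\Big)=m\theta\Big(1+O\Big(\frac1{\ln L}\Big)\Big).$$
Now $m\theta\le L/\ln\lambda+\theta$ and $\ln\lambda\ge\frac12\ln L-15\ln\theta\ge\frac14\ln L$. Thus
$$E[K]\le\frac{2L}{\ln L}\Big(1+O\Big(\frac{\ln\theta}{\ln L}\Big)\Big). \tag{14}$$

We have $\theta\le21(n/\sigma)^3\ln^2L$ and $n/\sigma\ge2$. So $L\ge\theta^{60}$ holds whenever $L\ge(n/\sigma)^C$, for a sufficiently large absolute constant $C$. Given $\delta>0$, the right side of (14) is at most $(2+\delta)L/\ln L$ once $L$ exceeds a power of $n/\sigma$ that depends only on $\delta$. Below that threshold, the cost $O(n^2L)$ of the ellipsoid method is polynomial in $n/\sigma$. Proposition A.1 in the Appendix supplies the matching lower bound, and this completes the proof of our main theorem.

**Theorem 4.1.** *Consider the model (RCP). There is an absolute constant $C$ such that, whenever $L=\ln(1/\varepsilon)\ge(n/\sigma)^C$,*
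$$\operatorname{comp}(\varepsilon,n,\sigma)=\frac{2L}{\ln L}\left(1+O\Big(\frac{\ln(n/\sigma)+\ln\ln L}{\ln L}\Big)\right).$$
*For every $\delta>0$ there is a constant $c(\delta)$ such that, for all $L\ge3$,*
$$\operatorname{comp}(\varepsilon,n,\sigma)\le(n/\sigma)^{c(\delta)}+(2+\delta)\frac{L}{\ln L}.$$
*Both statements remain true if $F$ is restricted to gradients of convex functions.*

Informally, the best residual after $k$ evaluations is $k^{-(1/2+o(1))k}$. The factor $k^{-k/2}$ also appears in upper bounds for quasi-Newton methods under regularity assumptions on the Hessian [19]. Here it is optimal, and no continuity of $DF$ is assumed. The lower bound concerns the whole class, so it does not conflict with faster rates for special problems such as those of [11].

Our polynomial in $n/\sigma$ has high degree, and the chord algorithm is not proposed for practical use. At moderate accuracy, Theorem 3.1 gives better information about much simpler methods. The first of these is
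$$z^{k+1}=z^k-F(z^k)+q,\qquad z^0=0. \tag{15}$$
In the two examples of Section 2, this is the gradient method and the Douglas–Rachford method, respectively. The second is Halpern's iteration
$$x^{k+1}=\frac{1}{k+2}\,x^0+\frac{k+1}{k+2}\big(x^k-2F(x^k)+2q\big). \tag{16}$$
We start it at the origin and restart it from the current point whenever the residual has been halved (cf. [14]).

**Corollary 4.2.** *In the model (RCP), let $0<\delta<1$. With probability at least $1-\delta$, iteration (15) finds an $\varepsilon$-solution in $O((n/(\sigma\delta))^2L)$ steps, and the restarted iteration (16) finds one in $O(nL/(\sigma\delta))$ steps. The expected number of steps of the latter is $O(nL^2/\sigma)$.*

**Proof.** By nonexpansiveness, all iterates stay within distance $\|z^*\|\le1$ of $z^*$, so (10) applies to them. For (15), inequality (1) gives
$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\|F(z^k)-q\|^2\le(1-\kappa^{-2})\|z^k-z^*\|^2 .$$
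For (16), Lieder [12] proved that $\|F(x^k)-q\|\le\|x^0-z^*\|/(k+1)$. Each cycle therefore halves the residual or reaches an $\varepsilon$-solution within $\min\{2\kappa,1/\varepsilon\}$ steps, and there are $O(L)$ cycles. By (10), $\kappa\le2C_0n/(\sigma\delta)$ with probability at least $1-\delta$. Integrating the same tail bound gives $E\min\{2\kappa,1/\varepsilon\}=O(nL/\sigma)$. □

## Appendix

We prove the lower bound for algorithms with a stronger oracle. A *local oracle* for a function $f$ returns, at a query point, an answer that depends only on the restriction of $f$ to an arbitrarily small neighborhood of that point. The answer may include the value and all derivatives that exist there.

Assume that $L\ge(n/\sigma)^C$ with $C$ sufficiently large, and put
$$\beta=(L\ln L)^{-1/2},\qquad\gamma=\frac{\sigma}{n\ln L},\qquad N=\lfloor\log_4(\gamma/\varepsilon)\rfloor .$$
Then $\beta\le1/4$ and $1\le N\le L$.

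We first construct a random convex function. The intervals of *level* $k$ are the intervals $[i4^{-k},(i+1)4^{-k}]\subseteq[-1,1]$ with integer $i$. For such an interval $I$, let $\psi_I$ be the continuous function that vanishes outside $I$ and has slopes $1,-1,-1,1$ on the four quarters of $I$. Its integral is zero. Let the numbers $u_I$ be independent and uniform in $[-1,1]$. Define $G_0(y)=3y/2$ and
$$G_{k+1}=G_k+\beta\sum_Iu_I\psi_I ,$$
where the sum is over those intervals of level $k$ on which the slope of $G_k$ lies in $[5/4,7/4]$. By induction, $G_k$ is affine on every interval of level $k$, has slopes in $[1,2]$, and vanishes at 0.

Put $G=G_N$, and let $f_1$ be defined by $f_1'=G^{-1}$ and $f_1(0)=0$. Then
$$f_1(G(y))=yG(y)-\int_0^yG. \tag{17}$$
The function
$$f(z)=f_1(z_1)+\tfrac12\sum_{i\ge2}z_i^2$$
is $\frac12$-strongly convex and has a 1-Lipschitz gradient. The solution of $\nabla f(z)=q$ is $(G(q_1),q_2,\dots,q_n)$, whose norm is at most $2\sigma\le1$. Thus $\nabla f$ is allowed in (RCP).

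Fix an algorithm, and write $p=q_1$. Almost surely $p$ lies in exactly one interval $I_k$ of each level. Call a level $k<N$ *strong* if $|\psi_{I_k}(p)|\ge\gamma4^{-k}$. The points of $[-1,1]$ for which a given level is not strong form a set of measure $8\gamma$. The density of $p$ is at most $n/(2\sigma)$, because a ball contains the double cone over its central section. Hence
$$\Pr[\text{level }k\text{ is not strong}]\le4/\ln L. \tag{18}$$

Now condition on $q$, on the random numbers of the algorithm, and on all coefficients except $u_k:=u_{I_k}$ for $0\le k<N$. Let $\mathcal N$ be the event that every $I_k$ with $k<N$ occurs in the sum defining $G_{k+1}$. Until it leaves $[5/4,7/4]$, the slope at $p$ is a random walk from $3/2$ with increments $\pm\beta u_k$, whose signs are fixed by $p$. Kolmogorov's inequality gives
$$\Pr[\mathcal N^c]\le16N\beta^2/3\le6/\ln L. \tag{19}$$
On $\mathcal N$, the value $G(p)$ equals
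$$X:=\tfrac32p+\beta\sum_{k<N}u_k\psi_{I_k}(p).$$

The closed intervals $W_k=G(I_k)$ are nested, contain $G(p)$, and have length at most $2\cdot4^{-k}$. Changing $u_k,u_{k+1},\dots$ alters neither $G$ outside the interior of $I_k$ nor the integral of $G$ over $I_k$. By (17), it alters neither $W_0,\dots,W_k$ nor $f_1$ outside $W_k$.

Let $x_1,\dots,x_T$ be the first coordinates of the queries, followed by that of the output, so that $T=K+1$. Let $D_t$ be the number of levels $k<N$ for which $W_k$ contains one of $x_1,\dots,x_t$, with $D_0=0$. For $k<N$ consider the event
$$\mathcal E_{t,k}=\{t\le T,\ D_{t-1}=k\}.$$
On this event $x_1,\dots,x_{t-1}$ lie outside $W_k$, so changing $u_k,u_{k+1},\dots$ leaves the first $t-1$ answers unchanged. Hence the event, and the value of $x_t$ on it, depend only on $u_0,\dots,u_{k-1}$.

Let $Y_t$ be the number of strong levels in $[D_{t-1},D_t)$, and let $h\ge0$ be an integer. Suppose that $\mathcal E_{t,k}$ and $\mathcal N$ occur and that $Y_t>h$. If $k'$ is the first strong level not smaller than $k$, then $x_t\in W_{k'+h}$, and so
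$$|x_t-X|\le2\cdot4^{-k'-h}.$$
Given all coefficients except $u_{k'}$, the variable $X$ is uniform in an interval of length at least $2\beta\gamma4^{-k'}$, while $\mathcal E_{t,k}$ and $x_t$ are determined. Summing over $k$ yields
$$\Pr[t\le T,\ \mathcal N,\ Y_t>h]\le\Pr[t\le T]\,\min\Big\{1,\frac{2\cdot4^{-h}}{\beta\gamma}\Big\}.$$
The sum of these minima over $h\ge0$ is at most $\log_4(2/(\beta\gamma))+3$. Summing also over $t$, we find
$$E\Big[1_{\mathcal N}\sum_{t\le T}Y_t\Big]\le E[T]\,\log_4\frac{128}{\beta\gamma}. \tag{20}$$

The output is an $\varepsilon$-solution, so $x_T=G(y)$ for some $y$ with $|y-p|\le\varepsilon$. If level $k$ is strong, then $p$ is at distance at least $\gamma4^{-k}\ge\varepsilon$ from the endpoints of $I_k$, and therefore $x_T\in W_k$. Thus $\sum_{t\le T}Y_t$ is the total number of strong levels.

Remove the conditioning. By (18) and (19), the left side of (20) is at least $N(1-10/\ln L)$. It follows that
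$$E[K]+1\ge\Big(1-\frac{10}{\ln L}\Big)\frac{L-\ln(4/\gamma)}{\frac12\ln L+\frac32\ln\ln L+\ln(128n/\sigma)} .$$
This expectation includes the choice of $f$, so some fixed $f$ satisfies the same inequality. We record the conclusion.

**Proposition A.1.** *There are absolute constants $C$ and $C'$ with the following property. Let $0<\sigma\le1/2$ and $L\ge(n/\sigma)^C$. Consider any randomized algorithm with a local oracle that returns an $\varepsilon$-solution with probability one for every gradient map allowed in (RCP). Then there is a $\frac12$-strongly convex function $f$, with $\nabla f$ allowed in (RCP), for which*
$$E[K]\ge\frac{2L}{\ln L}\left(1-C'\,\frac{\ln(n/\sigma)+\ln\ln L}{\ln L}\right).$$
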